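\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{rem}[defi]{Remark}
\newtheorem{assum}[defi]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Large Deviations for empirical correlation coefficients beyond the Gaussian case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove Sharp Large Deviations for the empirical Pearson coefficient $r_n$ of an i.i.d. sample whose law has a density and satisfies a Cram\'er-type condition. This covers Gaussian laws, their finite mixtures and all densities with bounded support. For every correlation $\rho$ and every $c\in\,]\rho,1[$ we obtain $P(r_n\geq c)\sim Cn^{\gamma}(\log n)^{\nu}e^{-nI(c)}$, with no assumption on the dominating points, and we characterize the pairs $(\gamma,\nu)$ that occur. For unimodal elliptical samples the prefactor is always of order $n^{-1/2}$, and we compute the rate and the constant.
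\end{abstract}

\section{Introduction}
Let $(X,Y)$ be a square integrable random vector with correlation coefficient
\[\rho=\frac{\operatorname{Cov}(X,Y)}{\sqrt{\operatorname{Var}(X)\operatorname{Var}(Y)}}\,.\]
Given independent copies $(X_i,Y_i)$, $1\leq i\leq n$, with empirical means $\bar X_n$ and $\bar Y_n$, one estimates $\rho$ by Pearson's coefficient
\[r_n=\frac{\sum_{i=1}^n(X_i-\bar X_n)(Y_i-\bar Y_n)}{\sqrt{\sum_{i=1}^n(X_i-\bar X_n)^2\sum_{i=1}^n(Y_i-\bar Y_n)^2}}\,.\]
We write $\tilde r_n$ for the same ratio with $E(X),E(Y)$ in place of $\bar X_n,\bar Y_n$. Both converge to $\rho$. A Sharp Large Deviation Principle (SLDP) gives an equivalent of $P(r_n\geq c)$ or $P(\tilde r_n\geq c)$ for fixed $c>\rho$.

For Gaussian samples, logarithmic asymptotics were considered by Shen \cite{Shen}. The closest work to ours is that of Truong and Zani \cite{TZ}. Their Theorem 3.3 is a SLDP for Gaussian samples with
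\[0\leq\rho\leq\rho_0=\tfrac13\sqrt{3+2\sqrt3}\approx0.847.\]
They also treat $\tilde r_n$ when $\rho=0$, and a spherical model in which $r_n$ has the same law as for independent Gaussian variables. Their method tilts the exact density of $r_n$, due to Fisher \cite{Fisher} and Hotelling \cite{Hot}, and it needs a convex rate function, which explains the bound $\rho_0$. That bound alone can be removed by applying Laplace's method directly to the density. For other laws, however, no such density is available.

We remove both the bound on $\rho$ and the Gaussian assumption. Under Assumption \ref{gen} below we prove that, for all $-1<\rho<c<1$,
\begin{equation}\label{main}
P(r_n\geq c)=C\,n^{\gamma}(\log n)^{\nu}e^{-nI(c)}(1+o(1)).
\end{equation}
The usual prefactor $n^{-1/2}$ of Bahadur and Ranga Rao \cite{BR} is not universal here. We show that the possible orders of the prefactor are \emph{exactly} those of $\sqrt n\int e^{-n\Phi}$, where $\Phi$ is an analytic function of two variables with a strict minimum equal to $0$. In particular $-\frac12\leq\gamma<\frac12$ and $\nu\in\{0,1\}$, and none of these bounds can be improved. For unimodal elliptical laws we show that $(\gamma,\nu)=(-\frac12,0)$, we compute $C$, and we find that $I(c)$ depends only on $(c-\rho)/(1-\rho c)$.

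Our starting point is classical: $r_n$ is a function of five empirical moments, so its tail is close to a Laplace integral. Such representations for sums of random vectors go back to Borovkov and Rogozin \cite{BoRo}; see also Iltis \cite{Iltis}, Andriani and Baldi \cite{AB}, and Barbe and Broniatowski \cite{BB}. To extract an equivalent one has to know the dominating points and the order of contact at these points. For instance, the recent SLDP of K.~Borovkov \cite{KB} for self-normalized sums assumes a unique nondegenerate dominating point. Degenerate Laplace asymptotics for i.i.d. sums were studied by Bolthausen \cite{Bolt}. Expansions in powers and logarithms for analytic phases come from resolution of singularities \cite{AGV,Green}, and are used in statistics by Watanabe \cite{Wat}. What is new here is the reduction to a nonzero phase in two variables, the converse statement, and the solution of the elliptical case. The converse starts from a device of Ellis and Newman \cite{EN}, who used Gauss--Hermite quadrature to build degenerate Curie--Weiss models.

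Sections \ref{secgen} and \ref{secell} contain the results for general and elliptical laws, and the remaining proofs are in Section \ref{proofs}. Section \ref{further} deals with higher orders, heavier tails and Bahadur slopes. The Appendix collects what we need on Laplace integrals.

\section{General distribution}\label{secgen}
Put $\xi=(X,Y,X^2,XY,Y^2)$ and, for $\theta,x\in\R^5$,
\[\Lambda(\theta)=\log E(e^{\theta\cdot\xi}),\qquad\Lambda^*(x)=\sup_\theta\{\theta\cdot x-\Lambda(\theta)\}.\]
\begin{assum}\label{gen}
The law of $(X,Y)$ has a density, and $D=\{\theta:\Lambda(\theta)<\infty\}$ is open.
\end{assum}
No regularity of the density is required. The set $D$ is open if $E(e^{a(X^2+Y^2)})<\infty$ for all $a$. It is also open for finite mixtures of nondegenerate Gaussian laws, and for any density lying between two positive multiples of such a mixture. An invertible affine change of $(X,Y)$ induces one of $\xi$, so it preserves the assumption.

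\subsection{SLDP for $r_n$}
Let $\mathcal C$ be the set of $x\in\R^5$ for which
\[S(x)=\begin{pmatrix}x_3-x_1^2&x_4-x_1x_2\\x_4-x_1x_2&x_5-x_2^2\end{pmatrix}\]
is positive definite. On $\mathcal C$ the function $g=S_{12}/\sqrt{S_{11}S_{22}}$ is analytic and has no critical point. For $n\geq3$ we have $r_n=g(\bar\xi_n)$ a.s., where $\bar\xi_n$ is the empirical mean of $\xi$. Define
\[I(c)=\inf\{\Lambda^*(x):x\in\mathcal C,\ g(x)\geq c\},\]
and let $\M$ be the set of minimizers, or dominating points. Throughout this subsection, Assumption \ref{gen} holds and $\rho<c<1$.

\begin{lem}\label{basic}
\begin{itemize}
\item[(a)] The set $\Omega=\{\Lambda^*<\infty\}$ is an open subset of $\mathcal C$, and $\nabla\Lambda:D\to\Omega$ is an analytic diffeomorphism. The function $\Lambda^*$ has compact level sets and is analytic on $\Omega$, with positive definite Hessian.
\item[(b)] For a polynomial $q=q_0+\theta\cdot\xi$ with $\theta\in D$, write $q[x]=q_0+\theta\cdot x$. Then
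\begin{equation}\label{dual}
\Lambda^*(x)\geq q[x]-\log E(e^{q}),\quad\text{with equality if and only if }x=\nabla\Lambda(\theta).
\end{equation}
\item[(c)] We have $0<I(c)<\infty$, and $\M$ is compact and nonempty. At each point of $\M$, $g=c$ and $\nabla\Lambda^*=\lambda\nabla g$ for some $\lambda>0$.
\end{itemize}
\end{lem}

The next proposition is a version, to any order, of the classical integral representation.

\begin{prop}\label{repr}
There are smooth functions $a_j$ on $\Omega$, with $a_0=\sqrt{\det\nabla^2\Lambda^*}$, such that the following holds. If $\chi\in C_c^\infty(\Omega)$, $0\leq\chi\leq1$ and $\chi=1$ near $\M$, then for every $K\geq1$
\begin{equation}\label{integral}
e^{nI(c)}P(r_n\geq c)=\Big(\frac n{2\pi}\Big)^{5/2}\sum_{j<K}n^{-j}\int_{\{g\geq c\}}\chi\,a_j\,e^{-n(\Lambda^*-I(c))}dx+O(n^{5/2-K}).
\end{equation}
\end{prop}
Both statements are proved in Section \ref{proofs}. We now describe the exponents. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

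\begin{defi}
A strict germ is a real analytic function $\Phi$ near $0\in\R^2$ with $\Phi(0)=0$ and $\Phi(p)>0$ for small $p\neq0$. We denote by $\mathcal E$ the set of pairs $(\gamma,\nu)$ such that, for some strict germ $\Phi$ and small $\delta>0$,
\[\sqrt n\int_{|p|<\delta}e^{-n\Phi(p)}dp\asymp n^\gamma(\log n)^\nu.\]
\end{defi}
By Lemma \ref{setE}, the set $\mathcal E$ has the following properties.
\begin{itemize}
\item $\gamma$ is rational, $-\frac12\leq\gamma<\frac12$ and $\nu\in\{0,1\}$.
\item If $\gamma<0$, then $\nu=0$ and $\gamma=-\frac1{2k}$ for some integer $k\geq1$.
\item $\mathcal E$ contains $(\frac12-\frac1{2k}-\frac1{2l},0)$ and $(\frac12-\frac1{2k},1)$ for all integers $k,l\geq1$.
\end{itemize}
Our main result is the following.

\begin{theo}\label{thmain}
\begin{itemize}
\item[(i)] Under Assumption \ref{gen}, for every $c\in\,]\rho,1[$ there exist $C>0$ and $(\gamma,\nu)\in\mathcal E$ such that
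\[P(r_n\geq c)=C\,n^{\gamma}(\log n)^{\nu}e^{-nI(c)}(1+o(1)).\]
\item[(ii)] Conversely, every pair of $\mathcal E$ occurs for some law satisfying Assumption \ref{gen}, with a positive $C^\infty$ density, and some $c$ with $0<\rho<c<1$.
\end{itemize}
\end{theo}
\begin{proof}
Call \emph{adapted chart} at $x^0\in\M$ a system of analytic coordinates $(r,p,y)\in\R\times\R^2\times\R^2$ near $x^0$ such that $r=g$, $p(x^0)=0$, and $\partial_y^2\Lambda^*$ is positive definite at $x^0$. Since $\partial_y\Lambda^*=0$ at $x^0$, the equation $\partial_y\Lambda^*(c,p,y)=0$ has a local analytic solution $y(p)$. The \emph{reduced phase} of the chart is
\[\Phi(p)=\Lambda^*(c,p,y(p))-I(c).\]
It is analytic and nonnegative, and $\Phi(0)=0$. We use three lemmas, proved in Section \ref{proofs}.

\begin{lem}\label{chart}
Every point of $\M$ has an adapted chart whose reduced phase is not identically zero near $0$.
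\end{lem}

\begin{lem}\label{reduc}
At each point of $\M$, choose an adapted chart and a neighbourhood of $p=0$. There are finitely many of these charts, with reduced phases $\Phi_l$, and smooth functions $\varphi_{l,j}$ compactly supported in the chosen neighbourhoods, such that for every $K\geq1$
\begin{equation}\label{two}
P(r_n\geq c)=\sqrt n\,e^{-nI(c)}\Big[\sum_l\sum_{j<K}n^{-j}\int_{\R^2}\varphi_{l,j}\,e^{-n\Phi_l}dp+O(n^{-K})\Big].
\end{equation}
Moreover $\varphi_{l,0}\geq0$ and $\varphi_{l,0}(0)>0$.
\end{lem}

\begin{lem}\label{real}
Let $\Phi$ be a strict germ. There are a law and a level $c$ as in (ii) such that $\M$ is a single point and, in some adapted chart, the reduced phase lies between two positive multiples of $\Phi$ near $0$.
\end{lem}

Apply \eqref{two} with $K=2$, the charts of Lemma \ref{chart}, and neighbourhoods small enough for Lemma \ref{noniso}. By that lemma,
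\[\sqrt n\int\varphi_{l,0}\,e^{-n\Phi_l}dp\sim C_l\,n^{\gamma_l}(\log n)^{\nu_l},\qquad C_l>0,\quad(\gamma_l,\nu_l)\in\mathcal E.\]
In particular the terms $j=0$ in the bracket of \eqref{two} are of order at least $1/n$. The terms $j=1$ are $o(1/n)$, because the zero set of $\Phi_l$ has measure zero. Keeping the largest $(\gamma_l,\nu_l)$ in lexicographic order gives (i). Part (ii) follows in the same way from \eqref{two} and the chart of Lemma \ref{real}.
\end{proof}

\subsection{Known expectation}
We may assume $E(X)=E(Y)=0$. Define $\tilde I$ in the same way as $I$, with $\tilde\xi=(X^2,XY,Y^2)$ in place of $\xi$ and the matrix of second moments in place of $S$.

\begin{theo}\label{thknown}
Suppose that Assumption \ref{gen} holds and that $P(XY>0)>0$, which is automatic if $\rho\geq0$. For every $c\in\,]\rho,1[$ there exist $C>0$ and an integer $k\geq1$ such that
\[P(\tilde r_n\geq c)=C\,n^{-1/(2k)}e^{-n\tilde I(c)}(1+o(1)).\]
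Every $k\geq1$ occurs.
\end{theo}
The proof is given in Section \ref{pfknown}.

\section{Elliptical case}\label{secell}
\begin{assum}\label{ell}
Assumption \ref{gen} holds, and $(X,Y)$ is an invertible affine image of a vector $(U,V)$ with density $f(\sqrt{u^2+v^2})$.
\end{assum}
The law is called unimodal if $f$ is nonincreasing. Examples are the Gaussian laws, the uniform law in an ellipse, and $f(t)\propto e^{-t^\beta}$ with $\beta>2$. The symmetry concerns each observation, whereas in the spherical model of \cite{TZ} it concerns the vector $(X_1,\dots,X_n)$.

\subsection{General case}
For $-1<\rho<c<1$ put
\[\tau=\frac{c-\rho}{1-\rho c}\in\,]0,1[,\qquad A=(1-\tau)U^2-(1+\tau)V^2,\qquad L_\tau(\lambda)=\log E(e^{\lambda A}).\]
The function $L_\tau$ is strictly convex on its domain, which is an open interval, and $L_\tau'(0)<0$. Since $P(A>0)>0$, Fatou's lemma shows that $L_\tau\to\infty$ at the right end of this interval. Hence $L_\tau$ has a unique minimizer $\lambda_\tau>0$. Let $E_\tau$ be the expectation under the law tilted by $e^{\lambda_\tau A}$, and set
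\begin{itemize}
\item $J(\tau)=-L_\tau(\lambda_\tau)$ and $\sigma_\tau^2=L_\tau''(\lambda_\tau)$,
\item $d_\tau=\big(1+2\lambda_\tau(1-\tau)E_\tau U^2\big)\big(1-2\lambda_\tau(1+\tau)E_\tau V^2\big)$.
\end{itemize}
As $r_n$ is invariant under changes of location and scale, and the law of $(U,V)$ under orthogonal maps, we may assume
\begin{equation}\label{normal}
X=\sqrt{\tfrac{1+\rho}2}\,U+\sqrt{\tfrac{1-\rho}2}\,V,\qquad Y=\sqrt{\tfrac{1+\rho}2}\,U-\sqrt{\tfrac{1-\rho}2}\,V.
\end{equation}
Let $B=2UV$ and $H=U^2+V^2$. After a linear change of coordinates we take $\xi=(A,U,V,B,H)$, and we write $x=(x_A,x')$.

\begin{prop}\label{ellprop}
Under Assumption \ref{ell} with $f$ nonincreasing, $I(c)=J(\tau)$ and $\M$ is the single point $x^0=E_\tau\xi$. Near $x^0$ we have $\{g\geq c\}=\{x_A\geq\psi(x')\}$ with $\psi$ analytic. The Hessian $\mathcal H$ of $x'\mapsto\Lambda^*(\psi(x'),x')$ at the minimizer is positive definite, and
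\[\det\mathcal H=a_0(x^0)^2\,\sigma_\tau^2\,(1-c\tau)\,d_\tau.\]
\end{prop}
This is proved in Section \ref{pfell}. It yields an explicit SLDP.

\begin{theo}\label{thell}
Under Assumption \ref{ell} with $f$ nonincreasing, for all $-1<\rho<c<1$,
\begin{equation}\label{mainell}
P(r_n\geq c)=\frac{e^{-nJ(\tau)}}{\lambda_\tau\sigma_\tau\sqrt{2\pi n\,(1-c\tau)\,d_\tau}}\Big(1+O\Big(\frac1n\Big)\Big).
\end{equation}
\end{theo}
\begin{proof}
Use \eqref{integral} with $\chi$ supported near $x^0$. At $x^0$ we have $\partial\Lambda^*/\partial x_A=\lambda_\tau>0$. By Proposition \ref{ellprop} and the Morse lemma, there are local coordinates $(z,t)\in\R\times\R^4$ in which $\Lambda^*-I(c)=z+|t|^2$ and $\{g\geq c\}=\{z\geq0\}$. Taylor expansion of the amplitudes gives a series in integer powers of $1/n$, multiplied by the leading term
\[\Big(\frac n{2\pi}\Big)^{5/2}a_0(x^0)\,\frac1{n\lambda_\tau}\Big(\frac{2\pi}n\Big)^2(\det\mathcal H)^{-1/2}.\]
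This is the prefactor in \eqref{mainell}.
\end{proof}

\begin{rem}
In the Gaussian case, $L_\tau(\lambda)=-\frac12\log(1+4\tau\lambda-4(1-\tau^2)\lambda^2)$. Thus $\lambda_\tau=\tau/(2(1-\tau^2))$, $\sigma_\tau=2(1-\tau^2)$, $E_\tau U^2=1+\tau$, $E_\tau V^2=1-\tau$ and $d_\tau=1-\tau^2$. For all $-1<\rho<c<1$ we get
\[P(r_n\geq c)=\frac{(1-\tau^2)^{(n-1)/2}}{\tau\sqrt{2\pi n(1-c\tau)}}\Big(1+O\Big(\frac1n\Big)\Big),\qquad1-\tau^2=\frac{(1-\rho^2)(1-c^2)}{(1-\rho c)^2}.\]
For $0\leq\rho\leq\rho_0$ this is Theorem 3.3 of \cite{TZ}. The rate function keeps the same form for $|\rho|>\rho_0$, a case left open there.
\end{rem}

\subsection{Known expectations}
For $\tilde r_n$, unimodality is not needed.
\begin{theo}\label{thell2}
Under Assumption \ref{ell}, for all $-1<\rho<c<1$,
\[P(\tilde r_n\geq c)=\frac{e^{-nJ(\tau)}}{\lambda_\tau\sigma_\tau\sqrt{2\pi n\,(1-c\tau)}}\Big(1+O\Big(\frac1n\Big)\Big).\]
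\end{theo}
The proof is given in Section \ref{pfknown}.

\section{Proofs}\label{proofs}
\subsection{Proof of Lemma \ref{basic}}
Conics have Lebesgue measure zero, so $\xi$ charges no hyperplane. Hence $\Lambda$ has a positive definite Hessian on the open convex set $D$, and $\nabla\Lambda$ is an analytic diffeomorphism onto an open set. On that set $\Lambda^*$ is analytic and $\nabla\Lambda^*=(\nabla\Lambda)^{-1}$. Each $\nabla\Lambda(\theta)$ is the moment vector of a law with a density, so it lies in $\mathcal C$. The level sets of $\Lambda^*$ are compact because $0\in D$.

Suppose $\Lambda^*(x)<\infty$, so that $\theta\mapsto E(e^{\theta\cdot(\xi-x)})$ is bounded away from $0$. For every unit vector $e$ we then have $P(e\cdot(\xi-x)>0)>0$. Otherwise $e\cdot(\xi-x)<0$ a.s., and the function would tend to $0$ along the ray $\R_+e$. By Fatou's lemma the function is lower semicontinuous and tends to infinity with $|\theta|$. It therefore attains its minimum at some $\theta\in D$, and $x=\nabla\Lambda(\theta)$. This proves (a). Part (b) follows from the concavity of $\theta\mapsto\theta\cdot x-\Lambda(\theta)$.

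The support of $(X,Y)$ has positive Lebesgue measure, so by Fubini's theorem it contains two points on a line of slope $1$. Condition the law on a small disc around each of them, and average the two conditional laws. The result has correlation at least $c$ if the discs are small, and it has finite relative entropy. By Jensen's inequality, this entropy bounds $\Lambda^*$ at its moment vector. Hence $I(c)<\infty$, and $\M$ is compact and nonempty by (a).

The only zero and the only critical point of $\Lambda^*$ is $E(\xi)$, where $g=\rho<c$. So $I(c)>0$ and $\nabla\Lambda^*\neq0$ on $\M$. The constraint is therefore active on $\M$, with a positive Lagrange multiplier.\qed

\subsection{Proof of Proposition \ref{repr}}
Write $I=I(c)$ and $\phi=\chi\1_{\{g\geq c\}}$. By Lemma \ref{basic}, the infimum of $\Lambda^*$ on the closure of $\{g\geq c,\ \chi<1\}$ is larger than $I$. Cram\'er's upper bound for closed sets \cite[Corollary 6.1.6]{DZ} gives, for some $\delta_0>0$,
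\begin{equation}\label{loc}
P(r_n\geq c)=E\phi(\bar\xi_n)+O(e^{-n(I+\delta_0)}).
\end{equation}
We smooth $\bar\xi_n$ in order to avoid assumptions on its density. Let $\zeta$ be independent of the sample, with a smooth density supported in the unit ball of $\R^5$. Put $M(z)=E(e^{z\cdot\zeta})$ and $W_n=\bar\xi_n+n^{-K-1}\zeta$. Let $\mathcal K\subset\Omega$ be a compact neighbourhood of the support of $\chi$. For $x\in\mathcal K$ and $\theta=\nabla\Lambda^*(x)$, Fourier inversion gives the density of $W_n$:
\[f_n(x)=\Big(\frac n{2\pi}\Big)^5e^{-n\Lambda^*(x)}\int_{\R^5}\psi_x(t)^nM(n^{-K}(\theta+it))\,dt,\qquad\psi_x(t)=E\big(e^{\theta\cdot\xi-\Lambda(\theta)+it\cdot(\xi-x)}\big).\]

Consider the polynomial map sending three points of $\R^2$ to their moment vector $\bar\xi_3$. Its image contains the open set $\mathcal C$. By Sard's theorem it has rank $5$ somewhere, hence almost everywhere. So $\xi_1+\xi_2+\xi_3$ has a density. By Scheff\'e's lemma, the tilts of this density for $x\in\mathcal K$ form a compact subset of $L^1$, on which the Riemann--Lebesgue lemma holds uniformly. Thus, for every $\delta>0$,
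\[\sup\{|\psi_x(t)|:x\in\mathcal K,\ |t|\geq\delta\}<1.\]
Since $\int|M(n^{-K}(\theta+it))|\,dt=O(n^{5K})$, the integral over $|t|\geq\delta$ is exponentially small.

For $|t|<\delta$ with $\delta$ small, we have $M(n^{-K}(\theta+it))=1+O(n^{-K})$ and $|\psi_x(t)|\leq e^{-a|t|^2}$ for some $a>0$. Replace $t$ by $t/\sqrt n$ and expand the analytic function $\log\psi_x$, as in the Edgeworth expansion \cite[\S9]{BhR}. The odd powers of $n^{-1/2}$ come with odd functions of $t$ and integrate to zero. We obtain, uniformly on $\mathcal K$,
\begin{equation}\label{dens}
f_n(x)=\Big(\frac n{2\pi}\Big)^{5/2}e^{-n\Lambda^*(x)}\Big(\sum_{j<K}a_j(x)n^{-j}+O(n^{-K})\Big).
\end{equation}
Here $a_j/a_0$ is a polynomial in the derivatives of $\Lambda$ at $\theta$ and the entries of $\nabla^2\Lambda(\theta)^{-1}$. So $e^{nI}E\phi(W_n)$ equals the right side of \eqref{integral}.

It remains to remove the smoothing. For large $n$ and some constant $C$,
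\[|\phi(\bar\xi_n)-\phi(W_n)|\leq Cn^{-K-1}\1_{\{W_n\in\mathcal K,\ g(W_n)\geq c\}}+\1_{\{W_n\in\mathcal K,\ |g(W_n)-c|\leq Cn^{-K-1}\}}.\]
Since $\nabla g\neq0$, the set $\mathcal K\cap\{|g-c|\leq Cn^{-K-1}\}$ has volume $O(n^{-K-1})$, and $\Lambda^*\geq I-O(n^{-K-1})$ on it. By \eqref{dens}, the expectation of the right side is $O(n^{3/2-K}e^{-nI})$. Together with \eqref{loc}, this proves \eqref{integral}.\qed

\subsection{Proof of Lemmas \ref{chart} and \ref{reduc}}
We parametrize the whole of $\mathcal C$ by $r\in\,]-1,1[$, $b,m\in\R$ and $s,w>0$:
\begin{equation}\label{coord}
x=\big(m,\ b+sm,\ w+m^2,\ rsw+m(b+sm),\ s^2w+(b+sm)^2\big).
\end{equation}
Then $r=g(x)$, and $s$ is the ratio of the standard deviations. Take $p=(b,s)$ and $y=(m,w)$. We ignore the translation that makes $p$ vanish at the base point.

We have $\partial_w^2x=\partial_m\partial_wx=0$ and $\partial_m^2x=2(0,0,1,s,s^2)$. Adding $t(0,0,1,s,s^2)$ to $x$ changes $g$ into $(rw+t)/(w+t)$, so $\nabla g\cdot\partial_m^2x=2(1-r)/w$. Fix a point of $\M$, where $\nabla\Lambda^*=\lambda\nabla g$ with $\lambda>0$. For $\dot y=(\dot m,\dot w)\neq0$ and $\dot x=(\partial_yx)\dot y$, we get
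\[\partial_y^2\Lambda^*(\dot y,\dot y)=\nabla^2\Lambda^*(\dot x,\dot x)+\frac{2\lambda(1-c)}w\,\dot m^2>0.\]
So the same coordinates are adapted at every point of $\M$.

Let $\M'$ be the set of points of $\M$ where the germ of the reduced phase is zero. Around any $x^0\in\M$, choose a box $\mathcal N=\,]c-\delta,c+\delta[\,\times O\times O'$, with $O,O'$ open discs, on which $\partial_y^2\Lambda^*$ is positive definite and such that $y(p)\in O'$ for $p\in O$. By strict convexity in $y$,
\[\M\cap\mathcal N=\{(c,p,y(p)):p\in O,\ \Phi(p)=0\},\]
and the same function $\Phi$ is the reduced phase at all these points. As $\Phi$ is analytic on $O$, there are only two cases: either $\M'\cap\mathcal N$ is empty, or it equals $\M\cap\mathcal N$ and projects onto $O$. Hence $\M'$ is closed in $\M$, and its image under $p$ is open in $\R^2$. This image is also compact, so it is empty. Lemma \ref{chart} is proved.\qed

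\medskip
Now take any adapted chart. By Lemma \ref{basic}(c), $\partial_r\Lambda^*>0$ at the base point, so we may replace $r$ by $z=\Lambda^*(r,p,y)-\Lambda^*(c,p,y)$. The Morse lemma with parameters then replaces $y$ by $t\in\R^2$ in such a way that, locally,
\[\Lambda^*-I(c)=z+|t|^2+\Phi(p),\qquad\{g\geq c\}=\{z\geq0\}.\]
Cover $\M$ by finitely many such neighbourhoods, as small as prescribed, with base points $x^l$. In \eqref{integral} take $\chi=\sum_l\chi_l$, where $\chi_l\geq0$ is smooth and supported in the $l$-th neighbourhood, and $\chi_l(x^l)>0$. For a smooth compactly supported amplitude $a$, Taylor's formula in $(z,t)$ gives, uniformly in $p$,
\[\int_0^\infty\!\!\int_{\R^2}a(z,p,t)e^{-n(z+|t|^2)}dt\,dz=\frac\pi{n^2}\Big(a(0,p,0)+\sum_{1\leq j<K}\frac{a^{[j]}(p)}{n^j}+O(n^{-K})\Big),\]
where the $a^{[j]}$ are linear combinations of derivatives of $a$ at $(0,p,0)$. Inserting this in \eqref{integral}, taken at order $K+2$, gives \eqref{two}. The function $\varphi_{l,0}$ is the value at $(0,p,0)$ of $\chi_l$ times a positive function.\qed

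\subsection{Proof of Lemma \ref{real}}
By the \L ojasiewicz inequality, there is an integer $N\geq2$ with $\Phi(p)\geq|p|^N$ near $0$. Put $k=N+2$. We first build a limiting problem with a very flat minimum, and then perturb it so as to prescribe the Taylor polynomial of the reduced phase.

We construct the law of a pair $(U,V)$ and set, for small $\eps>0$,
\[(X,Y)=(U,U+\eps V),\qquad c=(1+\eps^2)^{-1/2}.\]
In this proof $\xi=(U,V,U^2,UV,V^2)$. We parametrize $\mathcal C$ by the mean $m$ and the variance $w$ of $U$, the regression line $\ell=b+su$ of $V$ on $U$, and the residual variance $R$. Put $p=(b,s)$ and $y=(m,w)$. The correlation $g$ of $(X,Y)$ satisfies
\[\frac g{\sqrt{1-g^2}}=\frac{(1+\eps s)\sqrt w}{\eps\sqrt R}.\]
Therefore $\{g\geq c\}$ is the set
\[\mathcal B_\eps=\{x\in\mathcal C:\sqrt R\leq(1+\eps s)\sqrt w\},\]
which also makes sense for $\eps=0$.

\medskip\noindent\emph{Step 1: the unperturbed law.}
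Let $G$ be standard normal. Let $W$ have the law given by the $k$-point Gauss--Hermite rule, so that $W$ is symmetric and has the same moments as $G$ up to order $2k-1$. For $t\neq0$, let $T$ be the polynomial of degree at most $2k-1$ that matches $v\mapsto e^{tv}$ and its derivative at the $k$ atoms. The interpolation remainder shows that $T(v)<e^{tv}$ off the atoms. Hence $E(e^{tW})=ET(W)=ET(G)<e^{t^2/2}$.

Let $Q$ be the law of $(U,V)$, where $V=(W+G)/\sqrt2$, $U$ is standard normal, and $U,W,G$ are independent. Then $Q$ has the moments of the standard Gaussian law up to degree $2k-1$, and
\begin{equation}\label{subg}
E_Q(e^{tV})<e^{t^2/2}\qquad(t\neq0).
\end{equation}
Define the probability measure
\[d\mu_0=Z^{-1}e^{(v^2-u^2)/2}\,dQ.\]
It is a mixture of $k$ Gaussian laws with covariance $\operatorname{diag}(\frac12,1)$, so it satisfies Assumption \ref{gen}. Jensen's inequality gives $Z>1$. Let $\Lambda_0$ be the cumulant generating function of $\xi$ under $\mu_0$. The point $x^0=E_Q\xi$ has coordinates $p=0$, $y=y^0=(0,1)$ and $R=1$.

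For $x\in\mathcal B_0$, apply \eqref{dual} to $q=\frac12u^2-\frac12(v-\ell)^2$. We have
\[q[x]=\tfrac12(m^2+w-R)\geq0,\qquad\int e^qd\mu_0=Z^{-1}E_Q(e^{\ell V-\ell^2/2})\leq Z^{-1}.\]
By \eqref{subg}, the last inequality is strict unless $p=0$. For $p=0$, the tilt of $\mu_0$ by $e^q$ is $Q$. By the equality case of \eqref{dual}, $x^0$ is the unique minimizer of $\Lambda_0^*$ on $\mathcal B_0$, and the minimum is $\log Z>0$.

\medskip\noindent\emph{Step 2: flatness.}
Let $\Lambda_Q$ and $\Lambda_G$ be the cumulant generating functions of $\xi$ under $Q$ and under the standard Gaussian law. The moments of $\xi$ agree up to order $k-1$, so $\Lambda_Q-\Lambda_G=O(|\theta|^k)$. Inverting the gradients gives
\begin{equation}\label{jets}
\nabla\Lambda_Q^*-\nabla\Lambda_G^*=O(|x-x^0|^{k-1}),\qquad\Lambda_Q^*-\Lambda_G^*=O(|x-x^0|^k).
\end{equation}
Now $\Lambda_G^*=\frac12(x_3+x_5)-1-\frac12\log(wR)$ and $\Lambda_0^*=\Lambda_Q^*+\frac12(x_3-x_5)+\log Z$. Therefore
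\begin{equation}\label{flat}
\Lambda_0^*(x)=\log Z+m^2+w-1-\tfrac12\log(wR)+O(|x-x^0|^k).
\end{equation}

\medskip\noindent\emph{Step 3: a family of perturbations.}
For $\beta=(i,j)$ with $1\leq i+j\leq N$, put
\[P_\beta(u,v)=\partial_b^i\partial_s^j\,e^{\ell v-\ell^2/2}\big|_{p=0}=u^j\mathit{He}_{i+j}(v),\]
where the $\mathit{He}_n$ are the monic Hermite polynomials. The $P_\beta$ are linearly independent. Fix a nonzero even function $\omega\geq0$ in $C_c^\infty(\R^2)$. Inverting the Gram matrix of the $P_\beta$ in $L^2(\omega\,dQ)$, we find functions $h_\beta$ in the span of the $\omega P_{\beta'}$ such that $\int h_\beta P_{\beta'}\,dQ=\delta_{\beta\beta'}$.

For small $\eta=(\eta_\beta)$, let $\mu_\eta$ be the probability measure proportional to $(1+\sum\eta_\beta h_\beta)\mu_0$. It has a positive smooth density and satisfies Assumption \ref{gen}. Its cumulant generating function satisfies $\Lambda_\eta=\Lambda_0+O(|\eta|)$ uniformly, so $\Lambda_\eta^*=\Lambda_0^*+O(|\eta|)$ uniformly.

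Let $F_{\eps,\eta}(p,y)$ be the value of $\Lambda_\eta^*$ at $R=(1+\eps s)^2w$. It is jointly analytic near $(\eps,\eta,p,y)=(0,0,0,y^0)$. By \eqref{flat}, at that point $\partial_yF=0$ and $\partial_y^2F=\operatorname{diag}(2,1)$. On a fixed neighbourhood, $F$ thus has a unique minimizer $y_{\eps,\eta}(p)$ in $y$. This minimizer and the minimum $\Psi_{\eps,\eta}(p)$ are jointly analytic. Again by \eqref{flat},
\begin{equation}\label{flat2}
y_{0,0}(p)=y^0+O(|p|^{N+1}),\qquad\Psi_{0,0}(p)=\log Z+O(|p|^{N+2}).
\end{equation}

Let $Q_p$ be the exponential tilt of $\mu_0$, or equivalently of $Q$, whose moment vector has coordinates $p$, $y=y_{0,0}(p)$ and $R=w$. The Gaussian law with coordinates $p$, $y=y^0$ and $R=1$ has density $e^{\ell v-\ell^2/2}$ with respect to the standard one. So \eqref{jets} and \eqref{flat2} give, uniformly for $(u,v)$ in compact sets,
\[\frac{dQ_p}{dQ}=e^{\ell v-\ell^2/2}+O(|p|^{N+1}).\]
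The function $\Psi$ is a stationary value in both $y$ and the dual variable $\theta$. Hence
\[\partial_{\eta_\beta}\Psi_{0,\eta}(p)\big|_{\eta=0}=\int h_\beta\,d\mu_0-\int h_\beta\,dQ_p.\]
By the choice of the $h_\beta$, the Jacobian matrix of $\eta\mapsto(\partial_p^{\beta}\Psi_{0,\eta}(0))_{1\leq|\beta|\leq N}$ at $\eta=0$ is minus the identity. This map vanishes at $\eta=0$ by \eqref{flat2}.

\medskip\noindent\emph{Step 4: choice of the law.}
The implicit function theorem gives an analytic curve $\eta(\eps)$ with $\eta(0)=0$ and
\[\partial_p^\beta\Psi_{\eps,\eta(\eps)}(0)=\eps\,\partial_p^\beta\Phi(0),\qquad1\leq|\beta|\leq N.\]
Put $\Phi_\eps=\Psi_{\eps,\eta(\eps)}-\Psi_{\eps,\eta(\eps)}(0)$. The function $\Phi_\eps-\Phi_0-\eps\Phi$ is analytic in $(\eps,p)$. It vanishes at $\eps=0$, and its Taylor polynomial of order $N$ in $p$ is zero. So it is $O(\eps|p|^{N+1})$. Also $0\leq\Phi_0=O(|p|^{N+2})$, by Step 1 and \eqref{flat2}. Since $\Phi\geq|p|^N$, there is a fixed disc on which, for all small $\eps>0$,
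\begin{equation}\label{sand}
\tfrac\eps2\,\Phi\leq\Phi_\eps\leq\Phi.
\end{equation}

Give $(U,V)$ the law $\mu_{\eta(\eps)}$. The moment vector of $\mu_0$ is not in $\mathcal B_0$, because $\log Z>0$. By continuity, $0<\rho<c$ for small $\eps$. As $x^0\in\mathcal B_\eps$, every point of $\M$ satisfies $\Lambda_0^*\leq\log Z+O(\eps)$. These points stay in a compact subset of $\mathcal C$, and their limit points as $\eps\to0$ lie in $\mathcal B_0$. By Step 1 they converge to $x^0$.

By Lemma \ref{basic}(c), they also satisfy $R=(1+\eps s)^2w$. For small $\eps$, \eqref{sand} now shows that $\M$ is the single point $p=0$, $y=y_{\eps,\eta(\eps)}(0)$. There $\partial g/\partial R\neq0$, so $(g,p,y)$ is an adapted chart. Its reduced phase is $\Phi_\eps$.\qed

\subsection{Proof of Proposition \ref{ellprop}}\label{pfell}
Write $\lambda=\lambda_\tau$ and $\kappa=\lambda(1+\tau)$. For fixed $u$, the function $v\mapsto f(\sqrt{u^2+v^2})$ is a mixture of indicators of bounded intervals $[-a,a]$. The integral $\int_{-a}^ae^{-\kappa(v-b)^2}dv$ has its strict maximum at $b=0$, which is the simplest case of Anderson's inequality \cite{And}. Moreover, truncation to $[-a,a]$ strictly lowers the variance of a centred Gaussian law. Therefore
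\begin{equation}\label{anderson}
E\big(e^{\lambda(1-\tau)U^2-\kappa(V-b)^2}\big)<e^{-J(\tau)}\quad(b\neq0),\qquad2\kappa E_\tau V^2<1.
\end{equation}

\noindent\emph{The dominating point.}
Let $S$ now be the covariance matrix of $(U,V)$ attached to $x$, and put
\[e_1=\frac{S_{11}-S_{22}}{\tr S},\qquad e_2=\frac{2S_{12}}{\tr S},\qquad t=\sqrt{e_1^2+e_2^2}<1.\]
From \eqref{normal} and $c=(\rho+\tau)/(1+\rho\tau)$ we get
\begin{equation}\label{ecc}
\frac g{\sqrt{1-g^2}}=\frac{\rho+e_1}{\sqrt{(1-\rho^2)(1-t^2)}},\qquad\text{so}\qquad g\geq c\iff\frac{\rho+e_1}{\sqrt{1-t^2}}\geq\frac{\rho+\tau}{\sqrt{1-\tau^2}}.
\end{equation}
The function $t\mapsto(\rho+t)/\sqrt{1-t^2}$ is strictly increasing. Hence $g\geq c$ implies $t\geq\tau$, with equality only if $(e_1,e_2)=(\tau,0)$.

By symmetry and because $E_\tau A=0$, we have $x^0=(0,0,0,0,h)$ with $h=E_\tau H$. Thus $g(x^0)=c$ and $\Lambda^*(x^0)=J(\tau)$. Now let $g(x)\geq c$. Rotations of the $(u,v)$-plane preserve $\Lambda^*$. Rotate $x$ into a point $\hat x$ with covariance $\frac12(\tr S)\operatorname{diag}(1+t,1-t)$, and put $b=\hat x_V$. The polynomial $q=\lambda(1-\tau)u^2-\kappa(v-b)^2$ satisfies $q[\hat x]\geq\lambda(t-\tau)\tr S$. By \eqref{dual} and \eqref{anderson},
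\[\Lambda^*(x)\geq J(\tau)+\lambda(t-\tau)\tr S\geq J(\tau).\]
If $\Lambda^*(x)=J(\tau)$, then $t=\tau$ and we may take $\hat x=x$. Then $b=0$ by \eqref{anderson}, and $x=x^0$ by the equality case of \eqref{dual}.

\medskip\noindent\emph{The Hessian.}
Near $(\tau,0)$, condition \eqref{ecc} reads $e_1\geq\tau-\frac c2e_2^2+O(e_2^4)$. We have
\[(e_1-\tau)\tr S=x_A-(1-\tau)x_U^2+(1+\tau)x_V^2,\quad e_2\tr S=x_B-2x_Ux_V,\quad\tr S=x_H-x_U^2-x_V^2.\]
So the condition is $x_A\geq\psi(x')$, where, up to terms of third order in $(x_U,x_V,x_B,x_H-h)$,
\[\psi(x')=(1-\tau)x_U^2-(1+\tau)x_V^2-\frac c{2h}x_B^2.\]
Let $\Gamma$ be the covariance matrix of $\xi$ under $E_\tau$. Then
\[\Lambda^*(x)=J(\tau)+\lambda x_A+\tfrac12(x-x^0)\cdot\Gamma^{-1}(x-x^0)+O(|x-x^0|^3).\]
The tilted law is invariant under $u\mapsto-u$ and $v\mapsto-v$. Hence $\Gamma$ is block diagonal, with blocks $E_\tau U^2$, $E_\tau V^2$, $E_\tau B^2$ and the covariance matrix of $(A,H)$. Denoting the determinant of the last block by $\Delta$, we find
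\[\mathcal H=\operatorname{diag}\Big(\frac1{E_\tau U^2}+2\lambda(1-\tau),\ \ \frac1{E_\tau V^2}-2\kappa,\ \ \frac1{E_\tau B^2}-\frac{\lambda c}h,\ \ \frac{\sigma_\tau^2}\Delta\Big).\]
The second entry is positive by \eqref{anderson}. For the third, write $(U^2-V^2,B)=H(\cos\vartheta,\sin\vartheta)$. Under $E_\tau$ and given $H$, the angle $\vartheta$ has a density proportional to $e^{\lambda H\cos\vartheta}$. An integration by parts in $\vartheta$ gives
\[\lambda E_\tau B^2=E_\tau(U^2-V^2)=\tau h.\]
So the third entry equals $(1-c\tau)/E_\tau B^2>0$. Finally, $\det\Gamma\det\mathcal H=\sigma_\tau^2(1-c\tau)d_\tau$ and $\det\Gamma=a_0(x^0)^{-2}$.\qed

\subsection{Proof of Theorems \ref{thknown} and \ref{thell2}}\label{pfknown}
We follow the preceding proofs with $\tilde\xi$ in place of $\xi$. The domain of its cumulant generating function is a linear section of $D$, so it is open. In Lemma \ref{basic}, we get $\tilde I(c)<\infty$ by conditioning on one small disc around a point of the support with $xy>0$. Proposition \ref{repr} holds with $3/2$ in place of $5/2$.

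The coordinates \eqref{coord} become $x=(w,rsw,s^2w)$, with $p=s$ and $y=w$. They are linear in $w$, hence adapted, and the proof of Lemma \ref{chart} applies. Formula \eqref{two} holds with integrals over $\R$ and with $n^{3/2-1-1/2}=1$ in place of $\sqrt n$. Each $\Phi_l$ is a nonzero, nonnegative analytic function of one variable, so it vanishes at $0$ to some even order $2k_l$. The first claim of Theorem \ref{thknown} follows, with $k=\max_lk_l$.

For the converse, repeat the proof of Lemma \ref{real} with $b=m=0$, taking for $\Phi$ an arbitrary even power of $s$. The polynomials $P_\beta$ are then the $u^j\mathit{He}_j(v)$. They are even, as are $\omega$ and $\mu_0$, so every $\mu_\eta$ is centred, as required.

For Theorem \ref{thell2}, delete the coordinates $x_U,x_V$ in Section \ref{pfell} and take $b=0$. Then \eqref{anderson}, the only place where unimodality was used, is not needed. The first two entries of $\mathcal H$ disappear, and with them the factor $d_\tau$. We conclude as in Theorem \ref{thell}.\qed

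\section{Further results}\label{further}
\subsection{Any order development}
\begin{theo}
Under Assumption \ref{gen}, for $\rho<c<1$, the sequence $n^{-1/2}e^{nI(c)}P(r_n\geq c)$ has a complete asymptotic expansion in terms $n^{-\alpha}$ and $n^{-\alpha}\log n$, where $\alpha$ runs over the positive multiples of a rational number. In Theorems \ref{thell} and \ref{thell2}, the factor $1+O(1/n)$ can be replaced, for every $K$, by
\[1+\sum_{1\leq j<K}\frac{\delta_{c,j}}{n^j}+O(n^{-K})\]
with suitable constants $\delta_{c,j}$.
\end{theo}
\begin{proof}
For the first claim, apply Theorem \ref{laplace} to each integral in \eqref{two}. The second expansion is the one obtained in the proof of Theorem \ref{thell}.
\end{proof}

\subsection{Heavier tails}
Some Gaussian moment is needed for exponential decay, even in the elliptical case. Let $(U,V)$ be rotation invariant, with a density and $E(H)<\infty$. Suppose $E(e^{aH})=\infty$ for all $a>0$, and define $(X,Y)$ by \eqref{normal}.

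With probability at least $\frac12$ we have $\sum_{i<n}H_i\leq2nE(H)$. Suppose also that $H_n\geq Tn$ with $T$ large, and that $(U_n,V_n)$ lies in a fixed narrow sector around the $u$-axis. Then $(e_1,e_2)$ is close to $(1,0)$, and $r_n\geq c$ by \eqref{ecc}. Thus $P(r_n\geq c)\geq a_1P(H\geq Tn)$ for some $a_1>0$, and for every $c<1$
\[\limsup_{n\to\infty}\frac1n\log P(r_n\geq c)=0.\]
We do not treat the intermediate case where $0$ is interior to $D$ but $D$ is not open.

\subsection{Correlation test and Bahadur exact slope}
Fix $f$ as in Theorem \ref{thell}, with unknown locations and scales. We test $H_0:\rho\leq\rho_1$ against $H_1:\rho>\rho_1$, rejecting for large values of $r_n$. By \eqref{ecc}, for a fixed sample $(U_i,V_i)$ the coefficient $r_n$ increases with $\rho$. Hence, for $c\in\,]\rho_1,1[$,
\[-\frac1n\log\sup_{H_0}P(r_n\geq c)\to J\Big(\frac{c-\rho_1}{1-\rho_1c}\Big).\]
The function $J$ is continuous by the implicit function theorem, and $r_n\to\rho$ a.s. By Bahadur's theorem \cite[Theorem 7.2]{Bah}, the exact slope is twice this limit at $c=\rho$, namely $2J\big((\rho-\rho_1)/(1-\rho\rho_1)\big)$.

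\appendix
\section{Appendix: Laplace method}
We use two known results. The first is in \cite[Chapter 7]{AGV}; see also \cite[Theorem 1.3]{Green}. The second is the classical resolution of plane curve singularities by blowing up points.

\begin{theo}\label{laplace}
Let $\Phi\geq0$ be real analytic near $0\in\R^2$, not identically zero, with $\Phi(0)=0$.
\begin{itemize}
\item[(a)] If $\varphi$ is smooth and supported in a small enough neighbourhood of $0$, there is an asymptotic expansion
\[\int\varphi\,e^{-n\Phi}dp\sim\sum_\alpha(c_\alpha+c'_\alpha\log n)\,n^{-\alpha},\]
where $\alpha$ runs over the positive multiples of a rational number depending only on $\Phi$.
\item[(b)] There is a proper analytic map $\varpi$ from a surface onto a disc around $0$, which is a diffeomorphism outside $\varpi^{-1}(0)$, with the following property. Each point of $\varpi^{-1}(0)$ is the centre of a chart in which $\Phi\circ\varpi$ equals $t_1^{m_1}t_2^{m_2}$ times a nonvanishing function.
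\end{itemize}
\end{theo}

If $\varphi\geq0$ and $\varphi(0)>0$, the integral in (a) is of order at least $1/n$, because $\Phi=O(|p|^2)$. The expansion then has a first nonzero term:
\begin{equation}\label{lead}
\int\varphi\,e^{-n\Phi}dp\sim Cn^{-\alpha}(\log n)^\nu,\qquad C>0,\quad\alpha\in\mathbb Q\,\cap\,]0,1],\quad\nu\in\{0,1\}.
\end{equation}

\begin{lem}\label{setE}
The set $\mathcal E$ has the three properties listed before Theorem \ref{thmain}.
\end{lem}
\begin{proof}
The first follows from \eqref{lead}, with $\gamma=\frac12-\alpha$. If a strict germ has a nonzero Hessian, the Morse lemma with parameters brings it to the form $t_1^2+t_2^{2k}$, and $(\gamma,\nu)=(-\frac1{2k},0)$. If the Hessian is zero, nonnegativity forces $\Phi=O(|p|^4)$, and $\gamma\geq0$. This gives the second property.

For the third, the germ $p_1^{2k}+p_2^{2l}$ gives $(\frac12-\frac1{2k}-\frac1{2l},0)$. For $\Phi=(p_1p_2)^{2k}+p_1^{6k}+p_2^{6k}$, the set $\{\Phi\leq t\}$ has area $\asymp t^{1/(2k)}\log(1/t)$ as $t\to0$, which gives $(\frac12-\frac1{2k},1)$.
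\end{proof}

The last lemma shows that non-isolated minima produce no further pairs.

\begin{lem}\label{noniso}
Let $\Phi$ be as in Theorem \ref{laplace}. If $\varphi\geq0$ is smooth, $\varphi(0)>0$, and the support of $\varphi$ is small enough, then \eqref{lead} holds with $(\frac12-\alpha,\nu)\in\mathcal E$.
\end{lem}
\begin{proof}
If $1/\alpha$ is an even integer, then $(\frac12-\alpha,0)$ and $(\frac12-\alpha,1)$ both belong to $\mathcal E$ by Lemma \ref{setE}. Assume that it is not.

Finitely many charts of Theorem \ref{laplace}(b) cover the preimage of a small disc, which we take to contain the support of $\varphi$. The exponents $m_i$ are even, since $\Phi\geq0$. Consider an axis $\{t_i=0\}$ with $m_i>0$. If $\varpi$ maps it to $0$, then $|\varpi|=O(|t_i|)$. Otherwise the axis contains a point where $\varpi$ is a local diffeomorphism and $\varphi\circ\varpi>0$. In that case the integral is of order at least $n^{-1/m_i}$, so $\alpha\leq1/m_i$, and hence $\alpha<1/m_i$.

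Choose $\alpha'>\alpha$ with $\alpha'm_i<1$ for all axes of the second kind. Computing in the charts, we get $\int\varphi\,|p|^M\Phi^{-\alpha'}dp<\infty$ for $M$ large. Since $e^{-t}\leq C't^{-\alpha'}$, it follows that
\[\int_{|p|>n^{-1/(2N)}}\varphi\,e^{-n\Phi}dp=O\big(n^{-\alpha'+M/(2N)}\big)=o(n^{-\alpha})\]
for a large integer $N$. On the remaining disc we have $n|p|^{2N}\leq1$. Therefore
\[\int\varphi\,e^{-n(\Phi+|p|^{2N})}dp\asymp\int\varphi\,e^{-n\Phi}dp,\]
and $\Phi+|p|^{2N}$ is a strict germ.
\end{proof}

\begin{thebibliography}{99}
\bibitem{And} T.W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.
\bibitem{AB} C. Andriani and P. Baldi. Sharp estimates of deviations of the sample mean in many dimensions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 371--385.
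\bibitem{AGV} V.I. Arnold, S.M. Gusein-Zade and A.N. Varchenko. \emph{Singularities of Differentiable Maps}, Vol. II. Birkh\"auser, 1988.
\bibitem{Bah} R.R. Bahadur. \emph{Some Limit Theorems in Statistics}. SIAM, 1971.
\bibitem{BR} R.R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31 (1960), 1015--1027.
\bibitem{BB} Ph. Barbe and M. Broniatowski. On sharp large deviations for sums of random vectors and multidimensional Laplace approximation. \emph{Theory Probab. Appl.} 49 (2005), 561--588.
\bibitem{BhR} R.N. Bhattacharya and R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{Bolt} E. Bolthausen. Laplace approximations for sums of independent random vectors. Part II. Degenerate maxima and manifolds of maxima. \emph{Probab. Theory Related Fields} 76 (1987), 167--206.
\bibitem{BoRo} A.A. Borovkov and B.A. Rogozin. On the multi-dimensional central limit theorem. \emph{Theory Probab. Appl.} 10 (1965), 55--62.
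\bibitem{KB} K. Borovkov. On large deviation probabilities for self-normalized sums of random variables. arXiv:2501.12480, 2025.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{EN} R.S. Ellis and C.M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. \emph{Z. Wahrsch. Verw. Gebiete} 44 (1978), 117--139.
\bibitem{Fisher} R.A. Fisher. Frequency distribution of the values of the correlation coefficient in samples from an indefinitely large population. \emph{Biometrika} 10 (1915), 507--521.
\bibitem{Green} M. Greenblatt. Resolution of singularities, asymptotic expansions of oscillatory integrals, and related phenomena. arXiv:0709.2496, 2007.
\bibitem{Hot} H. Hotelling. New light on the correlation coefficient and its transforms. \emph{J. Roy. Statist. Soc. Ser. B} 15 (1953), 193--232.
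\bibitem{Iltis} M. Iltis. Sharp asymptotics of large deviations in $\R^d$. \emph{J. Theoret. Probab.} 8 (1995), 501--522.
\bibitem{Shen} S. Shen. Large deviation for the empirical correlation coefficient of two Gaussian random variables. \emph{Acta Math. Sci. Ser. B} 27 (2007), 821--828.
\bibitem{TZ} T.K.T. Truong and M. Zani. Sharp Large Deviations for empirical correlation coefficients. arXiv:1909.05570, 2019.
\bibitem{Wat} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\end{thebibliography}
\end{document}
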